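# Extremal conitopes versus extremal polytopes for switching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite sets of matrices have an extremal conitope but no extremal polytope. We prove that this never happens when every spectrum-maximizing product has a unique and simple leading eigenvalue (complex polytopes are meant for complex matrices). The hypothesis is sharp: with two leading eigenvalues, in every dimension $n\ge4$, an extremal conitope may exist and necessarily have a vertex of rank at least $n-1$.

For real matrices with an exact certificate made of positive definite forms, we show that an extremal polytope exists if and only if the normalized leading eigenvalues of the spectrum-maximizing products are roots of unity. For conitopes with singular vertices this criterion fails, even when it is imposed on all limits of products.

## I. Introduction

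A finite set $\mathcal M$ of $n\times n$ matrices over $\mathbb F=\mathbb R$ or $\mathbb C$ defines the *switching system*
$$x_{t+1}=A_tx_t,\qquad A_t\in\mathcal M .$$
The fastest growth rate of its trajectories is the *joint spectral radius*
$$\rho(\mathcal M)=\lim_{k\to\infty}\ \max_{A_i\in\mathcal M}\|A_k\cdots A_1\|^{1/k}.$$
We write $\mathcal P(\mathcal M)$ for the semigroup of products. A product of length $k$ with spectral radius $\rho(\mathcal M)^k$ is a *spectrum-maximizing product* (SMP).

Exact methods scale $\mathcal M$ so that a candidate SMP has spectral radius one, and then prove $\rho(\mathcal M)\le1$ with an invariant set. This paper compares two families of such sets.

### A. Extremal norms

By a *body* we mean the unit ball $K$ of a norm on $\mathbb F^n$. It is *invariant* if $AK\subset K$ for all $A\in\mathcal M$. If moreover $\rho(\mathcal M)=1$, the body and its norm are *extremal*. A *polytope* is a body of the form
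$$\operatorname{absco}\{v_1,\dots,v_\ell\}=\Big\{\sum c_jv_j:\ c_j\in\mathbb F,\ \sum|c_j|\le1\Big\}.$$

Extremal polytopes have been constructed under asymptotic simplicity [2], and for sets with finitely many dominant SMPs [3], [4]. For real matrices with a non-real leading eigenvalue, one uses complex polytopes or convex hulls of ellipses [5], [6]. The existence of an SMP is not enough to guarantee a complex polytope [7].

Other results start from an extremal norm of a given shape. An SMP exists if the norm is polytopic [8] or piecewise analytic [9], and also if there is an extremal piecewise algebraic Lyapunov function [10]. These theorems do not produce a polytope.

### B. Invariant cones

Jungers, Guglielmi and Cicone [1] search for an invariant set after the *semidefinite lifting*, in which $A$ acts on positive semidefinite matrices by $X\mapsto AXA^*$. We take these matrices symmetric if $\mathbb F=\mathbb R$ and Hermitian if $\mathbb F=\mathbb C$.

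**Definition 1 (Conitope [1]).** Let $U=\{U_1,\dots,U_\ell\}$, with $U_j\succeq0$ and $\sum U_j\succ0$. The *conitope* with vertices $U$ is
$$\operatorname{Coni}(U)=\{X\succeq0:\ X\preceq Y\text{ for some }Y\in\operatorname{conv}U\}.$$
It is *invariant* if it contains every $AU_jA^*$, and *extremal* if in addition $\rho(\mathcal M)=1$.

Let $K_U$ be the convex hull of the possibly degenerate ellipsoids $\{U_j^{1/2}z:|z|\le1\}$. Its support function is
$$h_U(f)=\max_j\,(f^*U_jf)^{1/2}.$$
The following facts are classical. The first underlies the convex hull Lyapunov functions of [11], and the second is a form of Elfving's theorem [12].

**Proposition 1.**

(a) *If $\operatorname{Coni}(U)$ is invariant, so is $K_U$.*

(b) *The polytope $\operatorname{absco}\{v_j\}$ is invariant if and only if $\operatorname{Coni}\{v_jv_j^*\}$ is.*

(c) *A real set with an invariant complex polytope has an invariant real conitope with vertices of rank at most two.*

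*Proof.* Invariance of the conitope gives $h_U(A^*f)\le h_U(f)$. This proves (a) and half of (b). If $w=\sum c_jv_j$ with $\sum|c_j|\le1$, the Cauchy–Schwarz inequality gives $ww^*\preceq\sum|c_j|v_jv_j^*$, which is the other half. Taking real parts gives (c). ∎

**Remark 1.** Part (b) corrects Example 3 of [1], where the lift of an invariant polytope is said not to be invariant. The point tested there is itself the lifted vertex $\tilde v_4$.

Conitopes thus certify everything that polytopes do. Our question is when they certify more, that is, *when vertices of rank larger than one are unavoidable*. We are not aware of earlier work on it.

## II. Plan

In Section III we show that the lifting can be undone when no SMP has two leading eigenvalues. In contrast with [2]–[4], we assume neither finitely many SMPs nor a gap between the SMPs and the other products. We then give a necessary and sufficient condition for real matrices with a positive definite certificate. In these two settings the conclusion of [9], [10] is strengthened from an SMP to a polytope.

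Section IV shows that both theorems fail if their hypotheses are relaxed, and Section V contains two examples in dimension three. The longer proofs are in the appendices.

## III. When the lifting can be undone

**Definition 2 (Peripheral rank).** For $\rho(\mathcal M)\le1$, let $r(\mathcal M)$ be the largest number of eigenvalues of modulus one, counted with multiplicity, of a matrix in $\mathcal P(\mathcal M)$.

We have $r(\mathcal M)\le1$ for all sets of positive matrices. The same holds under the rank one property, which is an open condition on irreducible sets [13].

### A. Preliminary results

The first lemma reduces the construction of a polytope to a condition on one point at a time.

**Lemma 1.** *Let $\nu$ be continuous, positively homogeneous of degree one, and positive outside the origin, and let $\mathcal S=\{\nu\le1\}$. Suppose that every $x$ with $\nu(x)=1$ belongs to a finite set $Z_x\subset\mathcal S$ such that*
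$$Az\in\operatorname{absco}Z_x\quad\text{or}\quad\nu(Az)<1\qquad(z\in Z_x,\ A\in\mathcal M).\tag{1}$$
*Then for every $\varepsilon>0$ there is an invariant polytope $P$ with $\mathcal S\subset P\subset(1+\varepsilon)\operatorname{absco}\mathcal S$.*

*Proof.* Since $Z_x$ is finite, there is $t_x\in(1,1+\varepsilon]$ such that every $A\in\mathcal M$ maps $t_xZ_x$ into $\operatorname{absco}(t_xZ_x)\cup\mathcal S$.

Let $h(f)=\max_{y\in\mathcal S}\operatorname{Re}f^*y$. For a unit vector $f$ this maximum is positive, and it is attained at some $x$ with $\nu(x)=1$. Hence $\operatorname{Re}f^*(t_xx)>h(f)$, and this inequality persists near $f$. By compactness, finitely many points $x_1,\dots,x_s$ serve all unit vectors $f$.

Put $P=\operatorname{absco}\bigcup_it_{x_i}Z_{x_i}$. Its support function is at least $h$, so $P\supset\mathcal S$. Therefore $P$ is invariant. ∎

From now on a bar denotes the Zariski closure in the underlying real vector space. We use the following standard facts [14]:

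- An algebraic set has finitely many irreducible components. If it is infinite, its dimension is positive.
- A proper algebraic subset of an irreducible set has smaller dimension.
- For a linear map $T$ we have $T\overline Y\subset\overline{TY}$. If $W$ is irreducible, so is $\overline{TW}$, and $\dim\overline{TW}\le\dim W$.

The idea of applying Noetherian arguments to extremal trajectories is due to Lagarias and Wang [9].

**Lemma 2.** *Let $W$ be a nonempty compact real algebraic set. Let $B$ be an $\mathbb F$-linear map with bounded powers such that $W\subset\overline{BW}$. Then $B$ maps $L=\operatorname{span}_{\mathbb F}W$ onto itself, and $B|_L$ is diagonalizable over $\mathbb C$ with all eigenvalues of modulus one.*

*Proof.* The subspace $BL$ is Zariski closed and contains $BW$, so it contains $W$. Thus $L\subset BL$, and equality holds by dimension. Consequently $B|_L$ is invertible, $BW$ is Zariski closed, and $(B|_L)^{-1}W\subset W$. As $W$ is bounded and spans $L$, the negative powers of $B|_L$ are bounded too. The Jordan form gives the conclusion. ∎

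### B. One leading eigenvalue

We work with a class larger than the bodies $K_U$.

**Definition 3.** A *max-of-forms norm* is a norm $h=\max_{j\le\ell}h_j$, where each $h_j$ is a seminorm on $\mathbb F^n$, some even power of which is a polynomial in the real coordinates.

The next proposition says that the points whose norm can be preserved forever are generated by finitely many vectors, although the body may be curved. It is proved in Appendix A.

**Proposition 2.** *Let $K$ be an invariant body whose support function is a max-of-forms norm. Let $X$ be the set of starting points of infinite trajectories contained in $\partial K$. If $r(\mathcal M)\le1$, then $X\subset\operatorname{absco}Z_0$ for some finite set $Z_0\subset K$.*

**Theorem 1.** *Let $\mathcal M$ be a finite set of real or complex matrices with $r(\mathcal M)\le1$. Let $K$ be an invariant body whose support function is a max-of-forms norm, for instance a convex hull of finitely many centered ellipsoids. Then for every $\varepsilon>0$ there is an invariant polytope $P$ with $K\subset P\subset(1+\varepsilon)K$.*

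*Proof.* For $y\in K\setminus X$, let $O(y)$ be the set of points visited by the finite trajectories that start at $y$ and stay in $\partial K$. It is empty if $y$ is interior, and finite by König's lemma otherwise. Every $A\in\mathcal M$ maps a point of $O(y)$ into $O(y)$ or into the interior of $K$.

Given $x\in\partial K$, let $Z'=Z_0\cup\{x\}$, with $Z_0$ as in Proposition 2, and put
$$Z_x=Z'\cup\bigcup\{O(Az):\ z\in Z',\ A\in\mathcal M,\ Az\notin X\}.$$
For $z\in Z'$, the point $Az$ is interior, or lies in $O(Az)$, or lies in $X\subset\operatorname{absco}Z_0$. So (1) holds for the norm of $K$, and Lemma 1 applies. ∎

**Corollary 1.** *Let $\rho(\mathcal M)=1$ and $r(\mathcal M)\le1$. Then $\mathcal M$ has an extremal conitope if and only if it has an extremal polytope. For $\mathbb F=\mathbb R$, this is also equivalent to the existence of an extremal max-of-forms norm, and to the existence of an extremal conitope for $\mathcal M^T$.*

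*Proof.* The first claim follows from Proposition 1 and Theorem 1. For the second, polarity exchanges the invariant bodies of $\mathcal M$ and $\mathcal M^T$ and preserves real polytopes. Moreover $r(\mathcal M^T)=r(\mathcal M)$, and a real polytope norm is a max-of-forms norm. ∎

### C. Positive definite certificates

If all pieces of the certificate are positive definite, we need neither convexity nor a bound on $r(\mathcal M)$. Let $\mathbb F=\mathbb R$.

**Definition 4.** A *definite certificate* for $\mathcal M$ is a function $V=\min_i\max_jp_{ij}$, built from finitely many positive definite forms of one degree $2k$, such that $V(Ax)\le V(x)$ for all $x$ and all $A\in\mathcal M$.

This covers invariant ellipsoids and positive definite sum-of-squares certificates [15]. By the construction in [17], it also covers path-complete inequalities [16] between positive definite forms. The following proposition is proved in Appendix B.

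**Proposition 3.** *Let $V$ be a definite certificate. Suppose that all eigenvalues of modulus one of matrices in $\mathcal P(\mathcal M)$ are roots of unity. If $V(x)=1$, then the set $O=\{Bx:\ B\in\mathcal P(\mathcal M)\cup\{I\},\ V(Bx)=1\}$ is finite.*

**Theorem 2.** *Let $\mathcal M$ be a finite set of real matrices that has a definite certificate, or an invariant conitope with positive definite vertices. Then $\mathcal M$ has an invariant real polytope if and only if all eigenvalues of modulus one of matrices in $\mathcal P(\mathcal M)$ are roots of unity.*

*Proof.* Necessity is well known. Suppose that a product has a non-real eigenvalue of modulus one. On the corresponding real plane, it maps the section of the polytope into itself and preserves area. It therefore permutes the vertices of that polygon and has finite order on the plane.

For sufficiency, apply Lemma 1 with $\nu=V^{1/(2k)}$ and $Z_x=O$. In the case of a conitope, $h_U^2$ is a definite certificate for $\mathcal M^T$, and we take the polar of the resulting polytope. ∎

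## IV. When the lifting is indispensable

In the rest of the paper, $R$ is a rotation of $\mathbb R^2$ by an irrational multiple of $\pi$.

### A. Two leading eigenvalues

Theorem 1 and the results of [5], [6] suggest that vertices of rank $r(\mathcal M)$ might always suffice. Already for $r(\mathcal M)=2$, nearly full rank can be necessary.

Let $n\ge4$ and $d=n-2$, and write $x=(a,b,u)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Let $R_1=R\oplus I_{d-2}$, and let $R_2$ be the cyclic shift of the coordinates of $\mathbb R^d$. Define
$$
\begin{aligned}
A_ix&=\big(a+\tfrac b2,\ \tfrac b2,\ \tfrac1{\sqrt2}R_iu\big),\qquad i=1,2,\\
A_3x&=(0,\ b',\ u_1'e_1),\qquad\text{where }(b',u_1')^T=R\,(b,u_1)^T,\\
A_4x&=(0,\ a+u_1,\ 0).
\end{aligned}\tag{2}
$$

**Theorem 3.** *The set (2) is irreducible, satisfies $\rho(\mathcal M)=1$ and $r(\mathcal M)=2$, and has an extremal conitope with two vertices. Whenever a body $K_U\subset\mathbb R^n$ is invariant, some $U_j$ has rank at least $n-1$. In particular, every extremal real conitope has such a vertex.*

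The proof is in Appendix C. It follows that this set has no extremal convex hull of finitely many centered ellipses. By Proposition 1(c), it has no extremal complex polytope. Algorithm 1 of [1] only generates vertices $\operatorname{Re}(vv^*)$, so it cannot find an extremal conitope here, although one exists.

### B. Singular vertices

An irrational rotation in a limit of products also rules out a real polytope. One might hope that this is the only further obstruction when the vertices are singular. We show that it is not.

We use the classical subdivision of quadratic Bernstein polynomials. Let $\sigma(t)=((1-t)^2,\,2t(1-t),\,t^2)^T$ and
$$S_0=\begin{pmatrix}1&\frac12&\frac14\\0&\frac12&\frac12\\0&0&\frac14\end{pmatrix},\qquad S_1=\begin{pmatrix}\frac14&0&0\\\frac12&\frac12&0\\\frac14&\frac12&1\end{pmatrix}.$$
Fix an irrational $t_0\in(0,1)$ and put $\psi=(t_0^2,\,-t_0(1-t_0),\,(1-t_0)^2)^T$. Then
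$$S_i\sigma(t)=\sigma\big(\tfrac{t+i}2\big),\qquad\psi^T\sigma(t)=(t-t_0)^2 .$$

**Lemma 3.** *Let $Q$ be the convex hull of finitely many points of the plane $\{\mathbf1^Ty=1\}$. If $Q$ contains $e_1=\sigma(0)$ and is invariant under $S_0$ and $S_1$, then $\psi^Ty<0$ for some $y\in Q$.*

*Proof.* The set $Q$ contains $\sigma(t)$ for all dyadic $t\in[0,1)$, hence for all $t\in[0,1]$. Suppose that $\psi^Ty\ge0$ on $Q$. Let $i_1,i_2,\dots$ be the binary digits of $t_0$, and let $t_k=2^kt_0\bmod1$.

The functional $\psi^TS_{i_1}\cdots S_{i_k}$ is nonnegative on $Q$ and equals $4^{-k}(t-t_k)^2$ at $\sigma(t)$. Hence $\sigma(t_k)$ lies on the boundary of the polygon $Q$. These points are distinct, whereas each edge meets the parabola at most twice. This is a contradiction. ∎

So a polytope must overestimate the reachable set slightly. We amplify this error with a device from probabilistic automata, due to Gimbert and Oualhadj [18] and in the spirit of Freivalds [19]. On vectors $(y,s,c)\in\mathbb R^3\times\mathbb R\times\mathbb R$, define the column-stochastic maps
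$$
\begin{aligned}
\Lambda_i^\pm(y,s,c)&=(S_iy,\ s,\ c),\qquad i=0,1,\\
\Lambda_2^\pm(y,s,c)&=\big(\tfrac12\,e_1(\mathbf1\pm\psi)^Ty,\ \ s+\tfrac12(\mathbf1\mp\psi)^Ty,\ \ c\big),\\
\Lambda_3^\pm(y,s,c)&=(se_1,\ 0,\ c+\mathbf1^Ty).
\end{aligned}
$$
Let $\Lambda_i=\Lambda_i^+\oplus\Lambda_i^-$ act on $q=(y^+,s^+,c^+;y^-,s^-,c^-)\in\mathbb R^{10}$. Put $\iota=\frac12(e_1,0,0;e_1,0,0)$ and $\phi^Tq=\mathbf1^Ty^++s^++c^-$. Finally, let
$$\mathcal M=\{\Lambda_0\otimes I_2,\ \dots,\ \Lambda_3\otimes I_2,\ \ \iota\phi^T\otimes R\}.\tag{3}$$

**Theorem 4.** *The set (3) of five real $20\times20$ matrices has an extremal conitope with vertices of rank two. Every eigenvalue of modulus one of every matrix in the Euclidean closure of $\mathcal P(\mathcal M)$ is a root of unity. Nevertheless, $\mathcal M$ has no extremal real polytope.*

The proof is in Appendix D.

## V. Examples

**Example 1.** The criterion of Theorem 2, which involves only products, fails for singular vertices already in $\mathbb R^3$. For $v\in\mathbb R^2$ let $F_0v=(v,0)$ and $F_1v=(v,v_1)$. Consider
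$$A_1(v,t)=(v,t/2),\qquad A_2(v,t)=F_1R(v-te_1).$$
We have
$$A_1F_0=F_0,\quad A_1F_1=\tfrac12(F_0+F_1),\quad A_2F_0=F_1R,\quad A_2A_1^kF_1=F_1R\operatorname{diag}(1-2^{-k},1)$$
for $k\ge0$. Hence $\operatorname{Coni}\{F_0F_0^T,F_1F_1^T\}$ is extremal.

By the last identity, a product containing $A_2$ has the same nonzero eigenvalues as a real $2\times2$ matrix with determinant in $[0,1)$. So every eigenvalue of modulus one of a product is $\pm1$. However, $A_1^kA_2F_0\to F_0R$. An invariant polytope $P$ would give an $R$-invariant polygon $\{v:F_0v\in P\}$, which is impossible.

**Example 2.** Theorem 1 does not extend to all semialgebraic bodies. Let $\mathcal M=\{S_0,\,S_1,\,e_1(\mathbf1-\psi)^T\}$. The body $\operatorname{absco}\sigma([0,1])$ is semialgebraic and extremal. Every product has rank at most one, or has eigenvalues $1,2^{-k},4^{-k}$. Thus $r(\mathcal M)=1$.

Suppose that $P$ is an invariant polytope, scaled so that $\max_P\mathbf1^Ty=1$. Since $S_0^k\to e_1\mathbf1^T$, Lemma 3 applies to the face where this maximum is attained. The third matrix then maps some point of that face to a point with $\mathbf1^Ty>1$, a contradiction.

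By Corollary 1 and Theorem 2, this set has no extremal conitope and no definite certificate of any degree, although $S_0$ is an SMP.

## VI. Conclusion

When SMPs have a single leading eigenvalue, conitopes and polytopes give exact certificates for the same sets of matrices. Our proof does not bound the number of vertices of the polytope, so the lifting may still be much more economical. With two leading eigenvalues the lifting is strictly more powerful, and using that power can require vertices of almost full rank.

We leave two questions open. Does an extremal conitope imply an extremal polytope for all nonnegative matrices, without a bound on $r(\mathcal M)$? If $r(\mathcal M)\le1$, does an extremal polytope for a Kronecker power of $\mathcal M$ imply one for $\mathcal M$?

## References

[1] R. M. Jungers, N. Guglielmi, A. Cicone, Lifted polytope methods for stability analysis of switching systems, arXiv:1207.5123, 2012.

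[2] N. Guglielmi, F. Wirth, M. Zennaro, Complex polytope extremality results for families of matrices, *SIAM J. Matrix Anal. Appl.* 27, 2005.

[3] N. Guglielmi, V. Yu. Protasov, Exact computation of joint spectral characteristics of linear operators, *Found. Comput. Math.* 13, 2013.

[4] N. Guglielmi, V. Yu. Protasov, Invariant polytopes of linear operators with applications to regularity of wavelets and of subdivisions, arXiv:1502.01192, 2015.

[5] V. Yu. Protasov, The Barabanov norm is generically unique, simple, and easily computed, *SIAM J. Control Optim.* 60, 2022.

[6] T. Mejstrik, V. Yu. Protasov, Elliptic polytopes and invariant norms of linear operators, arXiv:2107.02610, 2021.

[7] R. M. Jungers, V. Yu. Protasov, Counterexamples to the complex polytope extremality conjecture, *SIAM J. Matrix Anal. Appl.* 31, 2009.

[8] L. Gurvits, Stability of discrete linear inclusion, *Linear Algebra Appl.* 231, 1995.

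[9] J. C. Lagarias, Y. Wang, The finiteness conjecture for the generalized spectral radius of a set of matrices, *Linear Algebra Appl.* 214, 1995.

[10] A. A. Ahmadi, R. M. Jungers, Lower bounds on complexity of Lyapunov functions for switched linear systems, arXiv:1504.03761, 2015.

[11] R. Goebel, T. Hu, A. R. Teel, Dual matrix inequalities in stability and performance analysis of linear differential/difference inclusions, in *Current Trends in Nonlinear Systems and Control*, Birkhäuser, 2006.

[12] G. Elfving, Optimum allocation in linear regression theory, *Ann. Math. Statist.* 23, 1952.

[13] I. D. Morris, Criteria for the stability of the finiteness property and for the uniqueness of Barabanov norms, *Linear Algebra Appl.* 433, 2010.

[14] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[15] P. A. Parrilo, A. Jadbabaie, Approximation of the joint spectral radius using sum of squares, *Linear Algebra Appl.* 428, 2008.

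[16] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani, Joint spectral radius and path-complete graph Lyapunov functions, *SIAM J. Control Optim.* 52, 2014.

[17] M. Philippe, N. Athanasopoulos, D. Angeli, R. M. Jungers, On path-complete Lyapunov functions: geometry and comparison, *IEEE Trans. Automat. Control* 64, 2019.

[18] H. Gimbert, Y. Oualhadj, Probabilistic automata on finite words: decidable and undecidable problems, *Proc. ICALP*, 2010.

[19] R. Freivalds, Probabilistic two-way machines, *Proc. MFCS*, 1981.

[20] I. Schur, Über Gruppen periodischer linearer Substitutionen, *Sitzungsber. Preuss. Akad. Wiss.*, 1911.

## Appendix A. Proof of Proposition 2

Let $h=\max_jh_j$ be the support function of $K$. Invariance means $h(A^*f)\le h(f)$. For a nonempty index set $J$, let
$$E_J=\Big(\bigcap_{j\in J}\ker h_j\Big)^\perp,\qquad\Sigma_J=\{g\in E_J:\ h_j(g)=1\ \text{for all }j\in J\},$$
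and let $\Pi_J$ be the orthogonal projection onto $E_J$. The set $\Sigma_J$ is real algebraic. It is compact because $\max_{j\in J}h_j$ is a norm on $E_J$.

**Coding the boundary.** For $x\in\partial K$, define
$$N(x)=\{f:\ h(f)\le1,\ \operatorname{Re}f^*x=1\},\qquad J(x)=\{j:\ h_j=1\text{ on all of }N(x)\}.$$
The set $N(x)$ is nonempty and convex, and $h=1$ on it. For each $j\notin J(x)$ choose a point of $N(x)$ where $h_j<1$. Averaging these points gives an $f\in N(x)$ with $h_j(f)<1$ for all $j\notin J(x)$. We call such an $f$ *generic*. In particular, $J(x)\ne\emptyset$.

Let $f,f'\in N(x)$ and $j\in J(x)$. A power of $h_j$ is a polynomial equal to one on the segment $[f,f']$, hence on the whole line through it. Since $h_j$ is a seminorm, this forces $h_j(f-f')=0$. Therefore
$$\varphi(x)=\Pi_{J(x)}f\in\Sigma_{J(x)}$$
does not depend on $f\in N(x)$.

Take $f$ generic. The vector $x$ is a subgradient of $h$ at $f$, and the active functions $h_j$ are differentiable there. Each $h_j$ is unchanged by translations along its kernel. The formula for the subdifferential of a maximum thus gives
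$$x\in\operatorname{conv}\{\nabla h_j(\varphi(x)):\ j\in J(x)\}.\tag{4}$$
These gradients belong to $K\cap E_{J(x)}$. In particular, $x\in E_{J(x)}$.

**The code evolves linearly backwards.** Suppose that $x$ and $y=Ax$ both lie in $\partial K$. Then $A^*N(y)\subset N(x)$.

Let $f\in N(y)$ be generic, and let $g\perp E_{J(y)}$ be small. We have $h(f+g)=1$ and $g^*y=0$, so $f+g\in N(y)$. Both $A^*f$ and $A^*(f+g)$ then project to $\varphi(x)$. Hence $\Pi_{J(x)}A^*$ vanishes on $E_{J(y)}^\perp$, and we obtain
$$AE_{J(x)}\subset E_{J(y)},\qquad\varphi(x)=\Pi_{J(x)}A^*\varphi(y).\tag{5}$$

**Finiteness.** Let $Y_J=\{\varphi(x):x\in X,\ J(x)=J\}$. Its closure $\overline{Y_J}$ is contained in $\Sigma_J$, and so is compact.

Every $x\in X$ has an image $Ax\in X$. By (5), $Y_J$ is covered by the sets $\Pi_JA^*Y_{J'}$, where $(A,J')$ runs over the finitely many pairs with $AE_J\subset E_{J'}$. Consequently, for each irreducible component $W$ of $\overline{Y_J}$, there are such a pair and a component $W'$ of $\overline{Y_{J'}}$ with
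$$W\subset\overline{\Pi_JA^*W'}.\tag{6}$$
Fix one such $(J',W')$ and call it the successor of $(J,W)$. By (6), $\dim\operatorname{span}W\le\dim\operatorname{span}W'$, with spans and dimensions taken over $\mathbb F$.

There are finitely many pairs $(J,W)$, so every chain of successors reaches a cycle. For $(J,W)$ on a cycle, composing (6) gives $W\subset\overline{BW}$. Here $B=(C|_{E_J})^*$ for a product $C\in\mathcal P(\mathcal M)$ that leaves $E_J$ invariant. The map $B$ has bounded powers and at most one eigenvalue of modulus one. Lemma 2 gives $\dim\operatorname{span}W\le1$ on cycles, and hence for all components.

Thus $Y_J$ lies in finitely many $\mathbb F$-lines. As $Y_J\subset\Sigma_J$, it is finite up to scalars of modulus one. For such a scalar $\omega$ we have $\nabla h_j(\omega g)=\omega\nabla h_j(g)$. By (4), the gradients at finitely many representatives form the required set $Z_0$. ∎

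## Appendix B. Proof of Proposition 3

Since $V$ does not increase along trajectories, $\mathcal P(\mathcal M)$ is bounded. For the same reason, every point of $O$ is reached from $x$ by a trajectory that stays in $O$. The set $\overline O$ is compact, being contained in $\bigcup\{p_{ij}=1\}$.

Suppose that $O$ is infinite, so that $e=\dim\overline O\ge1$. Let $W_1,\dots,W_s$ be the components of dimension $e$, and put $L_i=\operatorname{span}W_i$. Draw an edge $i\to j$ labelled $A$ whenever $\overline{AW_i}=W_j$. A path from $i$ to $j$ induces a linear map $L_i\to L_j$.

**Paths induce finitely many maps.** By Lemma 2, a loop at $i$ induces a diagonalizable automorphism of $L_i$ whose eigenvalues have modulus one. They are roots of unity by hypothesis. So the loops at $i$ induce a group $G_i$ in which every element has finite order.

For each $j$ in the strongly connected component of $i$, choose path maps $C_j:L_i\to L_j$ and $D_j:L_j\to L_i$, with $C_i=D_i=I$. Since loops have finite order, we may arrange that $C_jD_j=I$. Then $G_i$ is generated by the maps $D_kAC_j$, one for each edge $j\to k$ labelled $A$ in the component.

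Schur's theorem [20] states that a finitely generated group of complex matrices whose elements all have finite order is finite. Hence each $G_i$ is finite. Every path splits into at most $s$ loops and $s-1$ edges, which proves the claim.

**The dimension drops.** Let $\Omega$ be the union of the following sets:

- the point $x$;
- the sets $W$ and $\overline{AW}$, for $A\in\mathcal M$ and components $W$ of $\overline O$ of dimension less than $e$;
- the sets $\overline{AW_i}\cap\overline O$, for the pairs $(A,i)$ that give no edge.

A set of the last kind has dimension less than $e$, since otherwise the irreducible set $\overline{AW_i}$ would equal some $W_j$. So $\dim\Omega<e$.

Consider a trajectory $x=x_0,\dots,x_k$ in $O$, and let $t$ be the last time at which $x_t\in\Omega$. If $t<k$, then $x_{t+1}\notin\Omega$ shows that $x_t$ belongs to some $W_i$. Each later step follows an edge, because the trajectory avoids $\Omega$.

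Thus $O$ is covered by $\Omega$ and the images of the sets $\Omega\cap W_i$ under finitely many linear maps. This gives $\dim\overline O<e$, a contradiction. ∎

## Appendix C. Proof of Theorem 3

Let $e_a=(1,0,0)$, $e_b=(0,1,0)$ and $f_0=e_a+e_b$. Note that $A_1^k\to e_af_0^T$.

**The conitope.** Put $D_0=e_ae_a^T$ and $D_1=I-D_0$. For $i=1,2$,
$$A_iD_0A_i^T=D_0,\qquad A_iD_1A_i^T=\tfrac14f_0f_0^T+\tfrac12(0\oplus0\oplus I_d)\preceq\tfrac12(D_0+D_1).$$
For $i=3,4$, both images are $\preceq D_1$. So $\operatorname{Coni}\{D_0,D_1\}$ is invariant. Since $A_3$ has two eigenvalues of modulus one, $\rho(\mathcal M)=1$.

A product of $A_1$ and $A_2$ has exactly one such eigenvalue, and every other product has rank at most two. Hence $r(\mathcal M)=2$.

**Irreducibility.** The orbit of $f_0$ under $\mathcal M^T$ spans $\mathbb R^n$: the powers of $A_3^T$ give the $(b,u_1)$-plane, and $A_2^T$ then gives the other coordinates of $u$. So a nonzero invariant subspace contains some $x$ with $f_0^Tx\ne0$, and therefore contains $e_a$. Applying $A_4$, $A_3$ and $A_2$ in turn shows that it is $\mathbb R^n$.

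**A face of the polar body.** Let $K_U$ be invariant, and scale it so that $h_U(f_0)=1$. Some $x\in K_U$ has $f_0^Tx=1$, so $e_a=\lim A_1^kx\in K_U$. Then $e_b=A_4e_a\in K_U$. Applying powers of $A_3$, we see that $K_U$ contains the unit circle of the $(b,u_1)$-plane.

For $\eta\in\mathbb R^d$ write $\hat\eta=(0,0,\eta)$, and define
$$f(\tau,\eta)=f_0-\tau e_b+\hat\eta,\qquad\Phi=\{(\tau,\eta):\ h_U(f(\tau,\eta))\le1\}.$$
We have $A_4^Tf_0=f(1,e_1)$, and $A_i^Tf(\tau,\eta)=f(\tau/2,R_i^T\eta/\sqrt2)$ for $i=1,2$. Hence
$$(1,e_1)\in\Phi,\qquad(\tau,\eta)\in\Phi\ \Longrightarrow\ \big(\tfrac\tau2,\tfrac1{\sqrt2}R_i^T\eta\big)\in\Phi.\tag{7}$$
Testing against the circle gives $(1-\tau)^2+\eta_1^2\le1$, so
$$\eta_1^2\le2\tau\quad\text{on }\Phi.\tag{8}$$

The Euclidean closure of the semigroup generated by $R_1^T$ and $R_2^T$ is a compact group. It contains all rotations of planes of consecutive coordinates, and hence contains $SO(d)$. Since $R_2^d=I$, the approximating products can be taken arbitrarily long. By (7), for every unit vector $\eta$ there are sequences such that
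$$s_k\downarrow0,\qquad\eta^{(k)}\to\eta,\qquad(s_k^2,\,s_k\eta^{(k)})\in\Phi.\tag{9}$$

**Second-order expansion.** Let $J=\{j:f_0^TU_jf_0=1\}$. For $j\in J$ put
$$l_j(\eta)=f_0^TU_j\hat\eta,\qquad q_j(\eta)=\hat\eta^TU_j\hat\eta,\qquad\alpha_j=2f_0^TU_je_b.$$
For $f=f(s^2,s\eta)$ and bounded $\eta$,
$$f^TU_jf=1+2s\,l_j(\eta)+s^2\big(q_j(\eta)-\alpha_j\big)+O(s^3).\tag{10}$$
By (9), $l_j\le0$ on the unit sphere, so $l_j=0$. Using (9) again, $q_j\le\alpha_j$ on the unit sphere. In particular, $\alpha_j\ge0$.

If $\alpha_j=0$, then $q_j=0$, so $U_j\hat\eta=0$ for all $\eta$. The value of the $j$-th form at $f(\tau,\eta)$ is then $1+\tau^2e_b^TU_je_b$. Since $(1,e_1)\in\Phi$, this is identically one. Such an index imposes no constraint on $\Phi$. Let $J_+=\{j\in J:\alpha_j>0\}$.

**The limiting section is round.** Define
$$\Gamma=\{\eta:\ (2^{-k},2^{-k/2}\eta)\in\Phi\text{ for all large }k\}.$$
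The indices outside $J$ are inactive near $f_0$. By (10), the inequalities $q_j(\eta)\le\alpha_j$, for $j\in J_+$, are necessary for $\eta\in\Gamma$, and their strict versions are sufficient. So the Euclidean closure of $\Gamma$ is
$$\operatorname{cl}\Gamma=\{\eta:\ q_j(\eta)\le\alpha_j\ \text{for all }j\in J_+\}.$$
By (7), this set is invariant under $SO(d)$. By (8), it lies in the slab $|\eta_1|\le\sqrt2$. It is therefore a Euclidean ball.

Thus $J_+\ne\emptyset$, and $\max_{j\in J_+}q_j(\eta)/\alpha_j=\kappa|\eta|^2$ for some $\kappa>0$. The product of the polynomials $q_j-\kappa\alpha_j|\eta|^2$ vanishes identically, so one of them is zero. For that index $j$,
$$(tf_0+\hat\eta)^TU_j(tf_0+\hat\eta)=t^2+\kappa\alpha_j|\eta|^2 .$$
Hence $U_j$ is positive definite on a subspace of dimension $d+1=n-1$. The statement on conitopes follows from Proposition 1(a). ∎

## Appendix D. Proof of Theorem 4

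**The conitope.** Each matrix in (3) has the form $\Lambda\otimes O$, where $O$ is orthogonal and $\Lambda$ is nonnegative with column sums at most one. As in Proposition 1,
$$(\Lambda e_j)(\Lambda e_j)^T\preceq\sum_i\Lambda_{ij}e_ie_i^T.$$
So the vertices $e_je_j^T\otimes I_2$ define an invariant conitope. Since $\Lambda_0$ is stochastic, $\rho(\mathcal M)=1$.

**Products have gain at most one half.** Apply a product $\Lambda$ of $\Lambda_0,\dots,\Lambda_3$, possibly empty, to $\iota$. At all times $y^+$ and $y^-$ are nonnegative multiples of the same vector $\sigma(t)$, with $t\in[0,1]$. A factor $\Lambda_2$ multiplies the mass of $y^\pm$ by $\frac12(1\pm(t-t_0)^2)$ and moves the rest to $s^\pm$.

Cut the product into rounds, each ending with a factor $\Lambda_3$. Let $\pi_j^\pm$ be the product of the multipliers in the $j$-th completed round. That round moves to $c^\pm$ a fraction $\pi_j^\pm$ of the mass of its block that is not yet there. Therefore
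$$c^\pm=\tfrac12\Big(1-\prod_j(1-\pi_j^\pm)\Big),\qquad\phi^T\Lambda\iota=\tfrac12-c^++c^-.\tag{11}$$
Since $\pi_j^-\le\pi_j^+$, we get $0\le\phi^T\Lambda\iota\le\frac12$.

**The spectra.** The spectral radius of a product containing $\iota\phi^T\otimes R$ is a product of numbers $\phi^T\Lambda\iota$. It is thus at most $\frac12$, and this bound passes to limits. Every other matrix in the closure of $\mathcal P(\mathcal M)$ is $\Lambda\otimes I_2$ with $\Lambda$ stochastic. By the Perron–Frobenius theorem, its eigenvalues of modulus one are roots of unity.

**Polytopes have gain at least one.** Let $Q\subset\mathbb R^{10}$ be the convex hull of a finite set. Suppose that it contains $\iota$ and is invariant under $\Lambda_0,\dots,\Lambda_3$. We claim that $\max_Q\phi^Tq\ge1$.

For a $3\times3$ matrix $T$, let $\Lambda(T)$ apply $T$ to $y^+$ and $y^-$ and fix the other coordinates. Let $\mathcal T$ be the set of column-stochastic $T$ with $\Lambda(T)Q\subset Q$. This set is bounded and defined by finitely many linear inequalities. It contains $I,S_0,S_1$ and is closed under multiplication. Lemma 3 applies to $\mathcal Te_1$ and gives $T\in\mathcal T$ with $\psi^TTe_1=-\delta$, where $0<\delta\le1$.

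The points
$$q_k=\big(\Lambda_3(\Lambda_2\Lambda(T))^k\big)^{2^k}\iota$$
belong to $Q$. Formula (11) holds for them, with $2^k$ rounds and $\pi_j^\pm=2^{-k}(1\mp\delta)^k$. As $k\to\infty$, we get $c^+\to0$ and $c^-\to\frac12$. Thus $\phi^Tq_k\to1$, which proves the claim.

**No polytope is invariant.** Suppose that $P\subset\mathbb R^{20}$ is an invariant polytope. Then $P_0=\{v\in\mathbb R^2:\iota\otimes v\in P\}$ is a polygon with the origin in its interior.

For a nonzero $v\in P_0$, the claim applies to $Q=\{q:q\otimes v\in P\}$ and gives $q\in Q$ with $\phi^Tq\ge1$. The last matrix in (3) maps $q\otimes v$ to $(\phi^Tq)\,\iota\otimes Rv$, so $Rv\in P_0$. Hence the polygon $P_0$ is invariant under a rotation of infinite order, which is impossible. ∎
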